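# Doubly exponential convergence and exact identification of the optimal face in separable convex programming

Claude

*Autonomous unpublished manuscript*

We show that a separable convex polynomial can be minimized over a polytope $\{Ax=b,\ x\ge 0\}\subset[0,1]^n$, with $A$ integral, to within distance $\varepsilon$ of the optimal set in $O(\log\log(1/\varepsilon))$ unit-cost arithmetic operations. This order is optimal. The implied factor is polynomial in the degree and in the encoding length of $A$, and does not depend on the other data. Neither strong convexity nor strict complementarity is assumed. For rational data, the optimal face is found exactly in polynomially many such operations, and deciding whether a constraint is active is polynomial-time equivalent to the problem PosSLP.

*Key words:* Convex programming, rate of convergence, active constraints, traffic equilibrium.

## 1. Introduction

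We study the problem

$$\operatorname{Min}_{x\in S}\ f(x)=\sum_{i=1}^n f_i(x_i) \tag{P}$$

where the $f_i$ are convex, $A$ is an integer matrix, and $S=\{x\in\mathbb R^n\mid Ax=b,\ x\ge0\}$ is a nonempty polytope, scaled to lie in $[0,1]^n$. We write $X^*$ for the optimal set and $T^*$ for the smallest face of $S$ containing it.

Guélat and Marcotte [10] analyzed the Frank–Wolfe method with the away steps of Wolfe [22]. Assuming a Lipschitz gradient, strong convexity and strict complementarity, but not separability, they proved that it reaches $T^*$ after finitely many iterations and converges geometrically. Their theorem suggests two questions. How fast can the error be made to decrease? How much work is needed to find $T^*$?

Both questions matter in traffic assignment, a standard application of these methods. That problem has the form P but does not meet the hypotheses. The curvature of the usual polynomial objective vanishes on unused links, and the flows of the individual commodities are not unique.

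Later work made the geometric rate explicit [8, 15] and extended it to general convex sets [11]. For separable objectives there are polynomial algorithms by Hochbaum and Shanthikumar [13], Karzanov and McCormick [14] and Chubanov [3]. All these bounds grow at least like $\log(1/\varepsilon)$.

For separable *quadratic* objectives, the dependence on $\varepsilon$ can be removed. Végh [21] did this for network flows, and Cui, Li and Miao [4] for arbitrary integer matrices. Végh's framework admits other costs if oracles solve certain nonlinear systems exactly. From degree three on, some dependence on $\varepsilon$ must remain: Hochbaum [12], using a theorem of Renegar [16], gave a lower bound of order $\log\log(1/\varepsilon)$. As far as we know, the exponential gap between the upper and lower bounds has remained open.

We answer both questions when the $f_i$ are convex polynomials of degree at most $d$.

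* A feasible point within $2^{-2^k}$ of $X^*$ can be computed in a number of operations equal to $k$ times a polynomial in $d$ and the encoding length of $A$ (Theorem 2). The bound is independent of $b$ and of the coefficients of $f$.
* For rational data, $T^*$ can be found exactly in polynomially many operations (Theorem 3).
* In the bit model, finding $T^*$ is equivalent to PosSLP, the problem of deciding whether an arithmetic circuit computes a positive integer. It is PosSLP-hard already for cubic objectives that satisfy all the assumptions of [10] (Theorem 4).

An *operation* is an addition, subtraction, multiplication, division or comparison of real numbers, counted at unit cost.

Our algorithm is not a Frank–Wolfe method, but it develops the mechanism of [10], where the problem becomes unconstrained once the face is known. We treat the zeros of $f_i''$ as additional bounds that may be active. A failure of strong convexity and a failure of strict complementarity then have the same effect: a guess of the active set may be misleading. We show that this happens only near a small number of scales. Between those scales, Newton steps multiply the number of correct digits.

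## 2. Basic results

We write $\|\cdot\|$ for the maximum norm and $\operatorname{dist}(x)$ for the distance from $x$ to $X^*$ in that norm. The required accuracy is $\varepsilon=2^{-2^k}$, where $k\ge1$ is an integer.

**Assumption 1.** $A$ has at most $n$ rows, and its entries are integers of absolute value at most $M$, where $M\ge2$ is an integer. The set $S$ is nonempty and lies in $[0,1]^n$. Each $f_i$ is convex and continuously differentiable on $[0,1]$.

We extend $f_i$ to $\mathbb R$ by its tangents at 0 and 1. For each $x^*\in X^*$ there is a multiplier $y^*$ such that

$$(A^{\mathrm T}y^*)_i\le f_i'(x_i^*),\quad\text{with equality if } x_i^*>0. \tag{1}$$

**Assumption 2.** We are given an integer $D\ge1$ and finite sets $\Sigma_i\subset[0,1]$ containing 0 and 1. Let $\rho_i(s)$ be the distance from $s$ to $\Sigma_i$. On $\{s\in[0,1]\mid\rho_i(s)>\varepsilon\}$, the function $f_i$ is of class $C^3$ and

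$$\rho_i(s)\,|f_i'''(s)|\le D f_i''(s).$$

Put $N=\sum_i|\Sigma_i|$. Affine functions and all powers $s^p$ with $p>1$ satisfy the assumption with $\Sigma_i=\{0,1\}$. For nonpolynomial functions, an evaluation of $f_i$, $f_i'$ or $f_i''$ counts as one operation.

We use four known algorithms.

**(A1)** A linear program with an integer constraint matrix can be solved, together with its dual, in a number of operations polynomial in the encoding length of that matrix (Tardos [19]; see [20] for real data).

**(A2)** Given $g\in\mathbb R^n$ and an integer $H$, one can find an integer vector $\bar g$ such that $\bar g^{\mathrm T}v$ and $g^{\mathrm T}v$ have the same sign for all integer $v$ with $\|v\|_1\le H$. The length of $\bar g$ and the number of operations are polynomial in $n$ and $\log H$ (Frank and Tardos [7]). The procedure rounds only normalized numbers, which can be done by bisection, so it applies to real $g$.

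**(A3)** Suppose a nonempty polytope in $\mathbb R^n$ is defined by inequalities of encoding length at most $\varphi$, and is given by a separation oracle whose answers have polynomially bounded length. Then one of its points can be found in time polynomial in $n$ and $\varphi$ [9, Theorem 6.4.9].

**(A4)** If the zeros of a monic polynomial of degree at most $d$ have modulus at most $R$, they can all be approximated within $\eta\le R/4$ in $d^{O(1)}\log\log(R/\eta)$ operations (Renegar [16]).

**Lemma 1.** *If the $f_i$ are polynomials of degree at most $d$, $d\ge2$, convex on $[0,1]$, then sets $\Sigma_i$ satisfying Assumption 2 with $D=2d$ and $N\le nd$ can be computed in $nd^{O(1)}k$ operations.*

**Proof.** Let $\pi=f_i''$. If $\pi$ is constant, take $\Sigma_i=\{0,1\}$. Otherwise, for $\pi(a)\ne0$, form the monic polynomial

$$u^{\deg\pi}\,\pi(a+1/u)/\pi(a).$$

Its zeros are the numbers $1/(\zeta-a)$, where $\zeta$ runs over the zeros of $\pi$. Some $a\in\{2,\dots,d+1\}$ is at distance at least $\frac12$ from every $\zeta$, and for this $a$ the coefficients are at most $3^d$ in absolute value. Choose any $a$ in the list for which this coefficient bound holds. The zeros then have modulus at most $1+3^d$.

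Approximate them within $\varepsilon/(4(d+3)^2)$ by (A4), and map each nonzero approximation $\tilde u$ to $a+1/\tilde u$. Every $\zeta$ with $|\zeta|\le2$ satisfies $|\zeta-a|\le d+3$, so it is approximated within $\varepsilon/2$. Let $\Sigma_i$ consist of 0, 1 and the points of $[0,1]$ nearest to these approximations.

If $s\in[0,1]$ and $\rho_i(s)>\varepsilon$, then $|s-\zeta|\ge\rho_i(s)/2$ for every $\zeta$, including those with $|\zeta|>2$. Hence $|\pi'(s)/\pi(s)|\le\sum_\zeta|s-\zeta|^{-1}\le2d/\rho_i(s)$. □

The number $\kappa=(nM)^n$ bounds all minors of $A$. Put $K=n\kappa$. Every $v\in\ker A$ has a *conformal decomposition* [17]. This is a sum of at most $n$ terms $\lambda e$, where $\lambda>0$, $e$ is a nonzero integer vector in $\ker A$ with $\|e\|\le\kappa$, and $e_iv_i>0$ whenever $e_i\neq0$. We will use three consequences:

* $|v_i|\ge\lambda$ whenever $e_i\ne0$;
* every partial sum lies coordinatewise between 0 and $v$;
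* the terms with $\lambda\le\delta$ add up to a vector of norm at most $K\delta$.

The next lemma is a proximity theorem of the kind proved in [13].

**Lemma 2.** *Let $B=\prod B_i\subset[0,1]^n$ be a closed box that meets $X^*$, and let $Az=b$. Suppose there are $y$ and $w$ such that $\|w-z\|\le\delta$ and each $w_i$ minimizes $\psi_i(s)=f_i(s)-(A^{\mathrm T}y)_is$ over $B_i$. Then $\operatorname{dist}(z)\le K\delta$.*

**Proof.** Choose $x^*\in X^*\cap B$ minimizing $\|x^*-z\|_1$, and decompose $x^*-z$ conformally. Suppose a term $\lambda e$ has $\lambda>\delta$. Then $x_i^*-w_i$ has the sign of $e_i$ whenever $e_i\ne0$.

For small $\alpha>0$, passing from $x^*$ to $x^*-\alpha e$ moves these coordinates toward $w_i$. The new point therefore lies in $S\cap B$, and no $\psi_i$ increases. Since $Ae=0$, neither does $f$. The new point is optimal and closer to $z$, a contradiction. Thus every term has $\lambda\le\delta$. □

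For $z$ with $Az=b$, put $[\alpha_i,\beta_i]=[z_i-\delta,z_i+\delta]\cap[0,1]$. We say that $z$ *passes the $\delta$-test* if these intervals are nonempty and some $y$ satisfies

$$(A^{\mathrm T}y)_i\le f_i'(\beta_i)\ \text{ for all } i,\qquad (A^{\mathrm T}y)_i\ge f_i'(\alpha_i)\ \text{ if }\alpha_i>0 .$$

The test is carried out by (A1). It satisfies

$$\operatorname{dist}(z)\le\delta\ \Longrightarrow\ z\text{ passes the $\delta$-test}\ \Longrightarrow\ \operatorname{dist}(z)\le K\delta. \tag{2}$$

The first implication follows from (1). For the second, the inequalities give a minimizer of $\psi_i$ over $[0,1]$ that lies in $[\alpha_i,\beta_i]$, so Lemma 2 applies.

We also need a step that always gains a fixed factor. As in [13], we interpolate $f$ on a grid. Our grid may have exponentially many points, so the interpolated problem is solved implicitly.

**Lemma 3 (grid step).** *Let $Ax=b$, $\operatorname{dist}(x)\le\Delta$, and let $W\ge2$ be an integer. In a number of operations polynomial in $n$, $\log M$ and $\log W$, one can find $x'$ such that*

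$$Ax'=b,\qquad\|x'-x\|\le\Delta,\qquad\operatorname{dist}(x')\le\Delta/W.$$

**Proof.** Put $J=3KW$, $\delta=\Delta/J$ and $B_i=[x_i-\Delta,x_i+\Delta]\cap[0,1]$. By bisection, find integers $l_i,u_i\in[-J,J]$ such that $[x_i+\delta l_i,\ x_i+\delta u_i]$ is the smallest interval of this form containing $B_i$. Let $\phi_i$ be the piecewise linear interpolant of $s\mapsto f_i(x_i+\delta s)$ at the integers. Consider

$$\operatorname{Min}\ \Phi(p)=\sum_i\phi_i(p_i)\quad\text{s.t.}\quad Ap=0,\quad l\le p\le u. \tag{3}$$

This problem is feasible because $B$ meets $X^*$.

Let $p$ solve (3), and put $x'=x+\delta p$. There is a multiplier $y$ such that each $p_i$ minimizes $\phi_i(s)-\delta(A^{\mathrm T}y)_is$ on $[l_i,u_i]$. Hence, among the grid points of the interval, one that minimizes $\psi_i$ lies within $\delta$ of $x_i'$. By convexity, a minimizer of $\psi_i$ over the whole interval lies within $\delta$ of that grid point. Projecting it onto $B_i$ moves it by at most $\delta$ and gives a minimizer over $B_i$. Lemma 2 yields $\operatorname{dist}(x')\le3K\delta=\Delta/W$.

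It remains to solve (3). Since $\Phi$ is affine on each unit cube of the integer lattice, (3) has a solution $p^\circ$ whose coordinates have a common denominator at most $\kappa$. Run (A3) for the unknown polytope $\{p^\circ\}$, and answer a query $p$ as follows.

* If $p$ is infeasible, return a violated constraint.
* Otherwise compute a subgradient $g$ of $\Phi$ at $p$. By (A2), replace it by an integer vector $\bar g$ that has the same sign on every $p'-p$, where $p'\in[-J,J]^n$ has a common denominator at most $\kappa$. Return $\bar g$, or stop if $\bar g=0$.

If a feasible query $p$ is not optimal, then $g^{\mathrm T}(p^\circ-p)<0$, so $\bar g$ separates $p$ from $p^\circ$. Thus either some query is optimal, or all answers are valid and (A3) returns $p^\circ$ within its time bound. Stop at that bound. Among the queries and the output, a feasible point with least $\Phi$ solves (3). □

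## 3. A Newton algorithm on guessed faces

Put $C=25nD$ and $W=2CK^2$. The algorithm keeps a point $x$ satisfying $Ax=b$, which may violate $x\ge0$ slightly. The integer $t$ counts the certified digits of $x$ in base $W$, and $j$ is the number of digits that the next step attempts to gain.

**Algorithm FN**

Let $x\in S$. Set $t\leftarrow0$, $j\leftarrow1$.

1. *Stopping test*

   Let $\Delta=W^{-t}$. If $2\Delta\le\varepsilon$, return a point of $S$ within $\Delta$ of $x$.

2. *Guessing the face*

   Let $Z=\{i\mid\rho_i(x_i)\le3\Delta\}$. For $i\in Z$, let $r_i$ be a point of $\Sigma_i$ nearest to $x_i$.

3. *Solving a linearized problem*

   Let $\theta=W^{-j-1}$. Solve, in the variables $z,w,y$,

$$\begin{aligned}\operatorname{Min}\ &\ \|z-w\|_2^2+\theta^2\|z-x\|_2^2\\ \text{s.t.}\ &\ Az=b,\qquad w_i=r_i\quad(i\in Z),\\ &\ f_i'(x_i)+f_i''(x_i)(w_i-x_i)=(A^{\mathrm T}y)_i\quad(i\notin Z).\end{aligned} \tag{4}$$

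4. *Choosing the step*

   *Accept* if (4) is feasible, $\|z-x\|\le C\Delta$, and $z$ passes the $\delta$-test with $\delta=W^{-j}\Delta/K$. Otherwise *reject*.

5. *Update*

   On acceptance, set $x\leftarrow z$, $t\leftarrow t+j$, $j\leftarrow2j$.

   On rejection, replace $x$ by the point $x'$ of Lemma 3, and set $t\leftarrow t+1$, $j\leftarrow\max\{1,j/2\}$.

   Return to 1.

**Remark 1.** For $i\notin Z$ we have $x_i\in(0,1)$ and $\rho_i(x_i)>\varepsilon$, so $f_i''(x_i)$ exists. Problem (4) is a least squares problem with equality constraints and is solved by Gaussian elimination. Since $j$ is a power of two, the numbers $W^{-j}$ can be tabulated with at most one new squaring per iteration. The initial and final points are found by (A1).

**Remark 2.** Several ingredients have precedents. The alternation of scaling steps with a trial solution on a guessed support is taken from Végh [21]. Guessing active constraints from an error bound goes back to Facchinei, Fischer and Kanzow [6]. Counting critical scales is in the spirit of Vavasis and Ye [20]. In one variable, Renegar [16] and Ye [23] combined search with Newton's method to obtain doubly logarithmic bounds, the latter under a condition related to Assumption 2.

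## 4. Convergence rate of FN

By (2) and Lemma 3, the relations $Ax=b$ and $\operatorname{dist}(x)\le\Delta$ hold throughout. Since $t$ increases at every iteration, the algorithm stops, and its output is within $\varepsilon$ of $X^*$. The next lemma says when a long step succeeds.

**Lemma 4.** *Consider an iteration of FN and a point $x^*\in X^*$ with $\|x-x^*\|\le2\Delta$. Suppose that none of the numbers $|x_i^*-r|$, for $1\le i\le n$ and $r\in\Sigma_i$, lies strictly between $\theta\Delta$ and $\Delta/\theta$. Then the step is accepted.*

**Proof.** If $i\in Z$, then $|x_i^*-r_i|\le5\Delta<\Delta/\theta$, and hence

$$|x_i^*-r_i|\le\theta\Delta. \tag{5}$$

Let $i\notin Z$. Every $r\in\Sigma_i$ satisfies $|x_i^*-r|>\Delta$, and hence $|x_i^*-r|\ge\Delta/\theta$. So $\rho=\rho_i(x_i)$ satisfies $\rho\ge\Delta/(2\theta)>2\varepsilon$. Put

$$q_i=f_i''(x_i),\qquad I_i=[x_i-C\Delta,\ x_i+C\Delta].$$

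Since $\theta\le W^{-2}$, we have $C\Delta\le\rho/(2D)$. Therefore $I_i\subset(0,1)$, and $|f_i'''|\le2Df_i''/\rho$ on $I_i$. Gronwall's inequality gives $f_i''\le3q_i$ on $I_i$. By Taylor's formula,

$$|f_i'(s)-f_i'(x_i)-q_i(s-x_i)|\le\frac{3Dq_i(s-x_i)^2}{\rho}\qquad(s\in I_i). \tag{6}$$

In particular, $f_i$ is affine on $I_i$ if $q_i=0$. Also $x_i^*\in I_i$, so (1) gives $f_i'(x_i^*)=(A^{\mathrm T}y^*)_i$.

We now exhibit a good feasible point of (4). Define

$$w_i^*=\begin{cases}r_i&\text{if } i\in Z,\\ x_i+\big(f_i'(x_i^*)-f_i'(x_i)\big)/q_i&\text{if } i\notin Z,\ q_i>0,\\ x_i^*&\text{if } i\notin Z,\ q_i=0.\end{cases}$$

Then $(x^*,w^*,y^*)$ is feasible for (4), and (5) and (6) give $\|w^*-x^*\|\le24D\theta\Delta$. Its objective value is at most $n\theta^2\Delta^2(576D^2+4)\le(C\theta\Delta)^2$. Every solution $(z,w,y)$ of (4) therefore satisfies

$$\|z-w\|\le C\theta\Delta,\qquad\|z-x\|\le C\Delta. \tag{7}$$

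Decompose $z-x^*$ conformally, and call a term $\lambda e$ *large* if $\lambda>2C\theta\Delta$. For a large term and $e_i\ne0$, the bounds on $z-w$ and $x^*-w^*$ imply $(w_i-w_i^*)e_i>0$. In particular $i\notin Z$. Subtracting the constraints of (4) for the two points, we obtain

$$0=(y-y^*)^{\mathrm T}Ae=\sum_{i:\,e_i\ne0}q_i(w_i-w_i^*)e_i .$$

Thus $q_i=0$ on the support of every large term.

Let $\hat x$ be $x^*$ plus the sum of the large terms. If $\hat x_i\ne x_i^*$, then $\hat x_i$ lies between $x_i^*$ and $z_i$, hence in $I_i$. On this interval $f_i$ is affine with slope $(A^{\mathrm T}y^*)_i$. Consequently $\hat x\in S$ and

$$f(\hat x)-f(x^*)=y^{*\mathrm T}A(\hat x-x^*)=0.$$

So $\hat x$ is optimal. The remaining terms give

$$\operatorname{dist}(z)\le\|z-\hat x\|\le2CK\theta\Delta=W^{-j}\Delta/K.$$

By (2) and (7), the step is accepted. □

**Theorem 1.** *Under Assumptions 1 and 2, FN returns a point of $S$ within $2^{-2^k}$ of $X^*$ after at most $(N+1)(16k+4)$ iterations. Each iteration takes a number of operations polynomial in $n$, $N$, $\log M$ and $\log D$.*

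**Proof.** The cost of an iteration follows from (A1), Lemma 3 and Remark 1. To count the iterations, fix a point $x^*\in X^*$ nearest to the last iterate.

Consider a rejection at the point $x$ and the scale $\Delta$. That iteration moves $x$ by at most $\Delta$. Each later iteration moves it by at most $C$ times its own scale, and the scale shrinks by a factor of at least $W$ each time. The last iterate is within its own scale of $x^*$. Therefore

$$\|x-x^*\|\le\Delta+\frac{C\Delta}{W-1}\le2\Delta .$$

So the same $x^*$ can be used in Lemma 4 at every rejection.

Define the set of critical exponents

$$E=\{0\}\cup\{-\log_W|x_i^*-r|\ :\ 1\le i\le n,\ r\in\Sigma_i,\ r\ne x_i^*\}.$$

It has at most $N+1$ elements. Let $\mu(t)$ be the distance from $t$ to $E$. By Lemma 4, a rejection implies $\mu(t)<j+1$.

We claim that, at the start of every iteration,

$$\mu(t)\le4j. \tag{8}$$

This holds initially. After an acceptance, $\mu(t+j)\le5j\le4(2j)$. After a rejection, $\mu(t+1)<j+2\le4\max\{1,j/2\}$. The claim follows by induction.

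Call an iteration *full* if it increases $t$ by $j$. The other iterations are the rejections with $j\ge2$. Each of these halves $j$, while only acceptances double it. Hence at least half of all iterations are full.

By (8), a full iteration increases $t$ by at least $\mu(t)/4$. For an integer $h\ge0$, the set $\{t\mid2^h\le\mu(t)<2^{h+1}\}$ is covered by $2(N+1)$ half-open intervals of length $2^h$. At most four full iterations start in each of them. In addition, at most $2(N+1)$ integers satisfy $\mu(t)<1$.

Finally, an iteration is performed only if $2W^{-t}>\varepsilon$, which implies $\mu(t)\le t<2^k$. Thus only $h=0,\dots,k-1$ occur, and there are at most $(N+1)(8k+2)$ full iterations. □

Together with Lemma 1, this proves our main result.

**Theorem 2.** *Let Assumption 1 hold, and let the $f_i$ be polynomials of degree at most $d$. A point of $S$ within $2^{-2^k}$ of $X^*$ can be computed in*

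$$k\cdot\operatorname{poly}(n,d,\log M)$$

*operations, whatever the vector $b$ and the coefficients of the $f_i$.*

**Remark 3.** The factor $k$ is necessary; see [12, 16]. For algorithms with rational constants there is a short argument. Minimize $x_1^3/3-x_1/2$ subject to $x_1+x_2=1$, $x\ge0$. The solution has $x_1^*=1/\sqrt2$, and every fraction $p/q\in[0,1]$ differs from it by at least $1/(4q^2)$. One operation takes fractions with numerators and denominators at most $H$ in absolute value to one with the bound $2H^2$. Accuracy $2^{-2^k}$ therefore requires $\Omega(k)$ operations.

**Corollary.** *Consider a multicommodity network with total demand $R$. Suppose that the cost of each link is a polynomial of degree at most $d$ in its own flow, positive and nondecreasing on $[0,\infty)$. A feasible flow within $2^{-2^k}R$ of a Wardrop equilibrium can be computed in a number of operations equal to $k$ times a polynomial in $d$ and the numbers of nodes, links and commodities.*

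**Proof.** The equilibria minimize the sum of the integrals of the link costs. Use both commodity flows and total link flows as variables, so that this objective is separable. Since costs are positive, no minimizer sends a commodity around a cycle. We may therefore bound each commodity flow by its demand, using slack variables. The matrix has entries $0,\pm1$, and dividing all variables by $R$ gives Assumption 1. □

## 5. Identification of the optimal face

Without strict complementarity, convergence alone does not distinguish a zero coordinate from a very small one. For rational data, however, nonzero quantities are at worst doubly exponentially small, and Theorem 2 reaches that scale. In this section, polynomials are given by the list of all their coefficients.

**Theorem 3.** *In the setting of Theorem 2, suppose that the data are rational, of total encoding length $\tau$. The set $\{i\mid x_i=0\text{ on }X^*\}$, and hence $T^*$, can be computed exactly in $\operatorname{poly}(n,d,\log M)\cdot\log\tau$ operations.*

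**Proof.** We may take $d\ge2$. Let $m_i=\max\{x_i\mid x\in X^*\}$. The optimality conditions describe the interval $\{x_i\mid x\in X^*\}$ by an existential formula with at most $2n$ quantified variables. Its polynomials have degree at most $d$ and integer coefficients of length $O(\tau)$.

By quantifier elimination [2, Theorem 14.16], the same interval is described by sign conditions on univariate integer polynomials with coefficients of length $\tau d^{O(n)}$. The endpoint $m_i$ is a zero of a nonzero one among them. Cauchy's bound now gives an integer $h=O(n\log d+\log\tau)$ such that

$$m_i=0\quad\text{or}\quad m_i\ge\omega=2^{-2^h}.$$

Choose $k=h+O(\log\log K)$ so that $K\varepsilon\le\omega/4$. By Theorem 2, compute $z\in S$ with $\operatorname{dist}(z)\le\varepsilon$.

Let $I$ index the nonaffine $f_i$. These are strictly convex, so $x_I$ is constant on $X^*$. Let $c$ be the vector of slopes of the other $f_i$, with $c_I=0$, and put

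$$Y=\arg\min\{c^{\mathrm T}x\mid x\in S,\ x_I=z_I\}.$$

Take any $x^*\in X^*$ and $x'\in Y$, and decompose $x'-x^*$ conformally. Let $u$ be the sum of the terms whose support meets $I$, and $v$ the sum of the others. Then $\|u\|\le K\varepsilon$ and $v_I=0$.

Both $x^*+v$ and $x'-v$ lie in $S$. Optimality of $x^*$ gives $c^{\mathrm T}v\ge0$, and optimality of $x'$ gives $c^{\mathrm T}v\le0$. Hence

$$x'-u=x^*+v\in X^*,\qquad x^*+u=x'-v\in Y.$$

It follows that $\tilde m_i=\max_{x\in Y}x_i$ differs from $m_i$ by at most $K\varepsilon$. Thus $m_i=0$ if and only if $\tilde m_i<\omega/2$.

An optimal dual solution describes $Y$ by setting some variables to zero, so each $\tilde m_i$ is computed by (A1). □

An instance of PosSLP is a program $v_0=1$, $v_g=v_a\circ v_b$ for $g=1,\dots,G$, where each line specifies indices $a,b<g$ and an operation $\circ\in\{+,-,\times\}$. The question is whether $v_G>0$.

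Allender et al. [1] showed that polynomially many unit-cost operations on rational input can be simulated in polynomial time with an oracle for PosSLP. They also placed PosSLP in the counting hierarchy. Hardness for PosSLP is known for semidefinite programming [18]. For branching processes, an equivalence was obtained through Newton's method in [5].

**Theorem 4.** *For rational instances as in Theorem 3, deciding whether $x_i=0$ on $X^*$ is polynomial-time Turing equivalent to PosSLP. Hardness holds even if $d=3$, $M=8$, every $f_i$ is strongly convex on $[0,1]$, and strict complementarity holds at the solution.*

**Proof.** One direction follows from Theorem 3 and [1]. For the other, we construct a convex cubic whose minimizer evaluates a given program. Replacing the output $v_G$ by $2v_G-1$, we may assume that it is nonzero.

*The objective.* Define a homogeneous quadratic map $Q$ on $\mathbb R^{G+1}$ by $Q_0(x)=x_0^2$ and

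$$Q_g(x)=x_ax_b\quad\text{or}\quad Q_g(x)=(x_a\pm x_b)x_0,$$

according to line $g$. Let $e_0=(1,0,\dots,0)$. By induction, $G$ applications of $Q$ take $e_0$ to $(v_0,\dots,v_G)$.

Put $H=2G+3$ and $L=H+G$. Let $Q^\ell(x)=x_0^2e_0$ for $1\le\ell\le H$, and $Q^\ell=Q$ for $H<\ell\le L$. For $x^0,\dots,x^L\in\mathbb R^{G+1}$, define

$$F(x)=\frac12\sum_{\ell=0}^L\|x^\ell\|_2^2-\frac\gamma2x_0^0-\sum_{\ell=1}^L(x^\ell)^{\mathrm T}Q^\ell(x^{\ell-1}),\qquad\|x\|\le\gamma.$$

Here $\gamma=1/(48\Gamma)$, and $\Gamma=O(G^2)$ is the number of cubic monomials, each taken with coefficient $\pm1$ and counted with repetition.

*Separability and convexity.* For each cubic monomial $\xi_1\xi_2\xi_3$, introduce four variables

$$u_{\sigma\sigma'}=\xi_1+\sigma\xi_2+\sigma'\xi_3\qquad(\sigma,\sigma'=\pm1),$$

with the redundant bounds $|u|\le4\gamma$. We have

$$\sum\sigma\sigma'u_{\sigma\sigma'}^3=24\xi_1\xi_2\xi_3,\qquad\sum u_{\sigma\sigma'}^2=4(\xi_1^2+\xi_2^2+\xi_3^2).$$

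Hence $F$ is a sum of terms $\pm u^3/24+\gamma u^2$ and of quadratics in the single coordinates of $x$. The former have second derivative at least $\gamma$ on their range. The latter have leading coefficient at least $\frac12-12\gamma\Gamma=\frac14$. In particular, $F$ is strongly convex on its box.

*The minimizer.* Let $x$ be the minimizer, put $a_\ell=\|x^\ell\|$, and read $Q^0(x^{-1})$ as $\gamma e_0/2$. The gradient of $F$ with respect to $x^\ell$ is

$$x^\ell-Q^\ell(x^{\ell-1})-r^\ell,$$

where $r^\ell$ comes from the next layer. We have $r^L=0$ and, for $\ell<L$,

$$\|r^\ell\|\le2\Gamma a_\ell a_{\ell+1}\le a_\ell/24. \tag{9}$$

Also $\|Q^\ell(x^{\ell-1})\|\le\gamma/2$. If a coordinate were equal to $\pm\gamma$, its partial derivative would have the same sign, contradicting optimality. So $x$ is interior, and

$$x^\ell=Q^\ell(x^{\ell-1})+r^\ell. \tag{10}$$

For $\ell\ge1$ we have $\|Q^\ell(x^{\ell-1})\|\le2a_{\ell-1}^2$, so (9) and (10) give $a_\ell\le3a_{\ell-1}^2$. Hence $3a_\ell\le(16\Gamma)^{-2^\ell}$. Returning to (9), we find

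$$\|r^\ell\|\le\nu a_\ell\quad(\ell\ge H),\qquad\nu=2^{-2^H}.$$

If $Q^\ell(x^{\ell-1})$ is a positive multiple of $e_0$, then (9) and (10) give $x_0^\ell>0$. By induction, $Q^H(x^{H-1})=\eta e_0$ for some $\eta>0$. Put $w^s=x^{H+s}/\eta^{2^s}$ for $0\le s\le G$. By homogeneity,

$$\|w^0-e_0\|\le\nu\|w^0\|,\qquad\|w^s-Q(w^{s-1})\|\le\nu\|w^s\|.$$

We have $3\|w^0\|\le4$ and $\|w^s\|\le3\|w^{s-1}\|^2$. Thus all $w^s$ have norm at most $U=4^{2^G}$, and so do the first $G$ iterates of $e_0$ under $Q$. On this ball $Q$ is Lipschitz with constant $4U$. Therefore

$$\|w^G-(v_0,\dots,v_G)\|\le\nu(5U)^{G+1}<1.$$

Since $v_G$ is a nonzero integer, $x_G^L$ has the sign of $v_G$.

*The constraint.* Now impose $x_G^L\ge0$. If $v_G>0$, the minimizer is unchanged and no bound is active. If $v_G<0$, the new bound is active, by strict convexity. The derivative argument above shows that no other bound is active. The multiplier of the new bound is positive, since otherwise $F$ would have a second stationary point. Strict complementarity holds in both cases.

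Finally, map the range of each variable affinely onto $[0,1]$. Give each new variable $\xi$ a slack variable $1-\xi$, and divide its cost equally between the two. The resulting problem has the form P, with strongly convex $f_i$ of degree at most three. After division by $\gamma$, the equations defining the $u_{\sigma\sigma'}$ have integer coefficients of absolute value at most 8. □

## 6. Conclusion

For separable convex polynomials, geometric convergence can be replaced by doubly exponential convergence, with a constant that is polynomial in the degree and the size of the constraint matrix. This closes the gap in $\varepsilon$ between the bounds of [13] and [12]. The optimal face can be found exactly without strong convexity or strict complementarity, and imposing those assumptions does not lower the complexity of the problem below that of PosSLP.

The bounds count arithmetic operations, not bit operations, and the grid step relies on the ellipsoid method. We make no claim about practical efficiency. Whether similar bounds hold for nonseparable convex polynomials is left open.

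## References

[1] E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen and P.B. Miltersen, "On the complexity of numerical analysis", *SIAM Journal on Computing* 38 (2009) 1987–2006.

[2] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in real algebraic geometry*, 2nd edition (Springer, Berlin, 2006).

[3] S. Chubanov, "A polynomial-time descent method for separable convex optimization problems with linear constraints", *SIAM Journal on Optimization* 26 (2016) 856–889.

[4] B. Cui, H. Li and X. Miao, "Extending Tardos's theorem to separable convex quadratic programming", arXiv:2610.07465.

[5] K. Etessami, A. Stewart and M. Yannakakis, "Polynomial time algorithms for multi-type branching processes and stochastic context-free grammars", in: *Proceedings of the 44th ACM Symposium on Theory of Computing* (2012).

[6] F. Facchinei, A. Fischer and C. Kanzow, "On the accurate identification of active constraints", *SIAM Journal on Optimization* 9 (1998) 14–32.

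[7] A. Frank and É. Tardos, "An application of simultaneous Diophantine approximation in combinatorial optimization", *Combinatorica* 7 (1987) 49–65.

[8] D. Garber, "Revisiting Frank-Wolfe for polytopes: Strict complementarity and sparsity", arXiv:2006.00558.

[9] M. Grötschel, L. Lovász and A. Schrijver, *Geometric algorithms and combinatorial optimization* (Springer, Berlin, 1988).

[10] J. Guélat and P. Marcotte, "Some comments on Wolfe's 'away step'", *Mathematical Programming* 35 (1986) 110–119.

[11] J. Halbey, K. Welzel and S. Pokutta, "Logarithmic oracle complexity for convex minimization with linear oracles", arXiv:2612.41315.

[12] D.S. Hochbaum, "Lower and upper bounds for the allocation problem and other nonlinear optimization problems", *Mathematics of Operations Research* 19 (1994) 390–409.

[13] D.S. Hochbaum and J.G. Shanthikumar, "Convex separable optimization is not much harder than linear optimization", *Journal of the ACM* 37 (1990) 843–862.

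[14] A.V. Karzanov and S.T. McCormick, "Polynomial methods for separable convex optimization in unimodular linear spaces with applications", *SIAM Journal on Computing* 26 (1997) 1245–1275.

[15] S. Lacoste-Julien and M. Jaggi, "On the global linear convergence of Frank-Wolfe optimization variants", in: *Advances in Neural Information Processing Systems* 28 (2015).

[16] J. Renegar, "On the worst-case arithmetic complexity of approximating zeros of polynomials", *Journal of Complexity* 3 (1987) 90–113.

[17] R.T. Rockafellar, "The elementary vectors of a subspace of $R^N$", in: R.C. Bose and T.A. Dowling, eds., *Combinatorial mathematics and its applications* (University of North Carolina Press, Chapel Hill, 1969).

[18] S.P. Tarasov and M.N. Vyalyi, "Semidefinite programming and arithmetic circuit evaluation", *Discrete Applied Mathematics* 156 (2008) 2070–2078.

[19] É. Tardos, "A strongly polynomial algorithm to solve combinatorial linear programs", *Operations Research* 34 (1986) 250–256.

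[20] S.A. Vavasis and Y. Ye, "A primal-dual interior point method whose running time depends only on the constraint matrix", *Mathematical Programming* 74 (1996) 79–120.

[21] L.A. Végh, "A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives", *SIAM Journal on Computing* 45 (2016) 1729–1761.

[22] P. Wolfe, "Convergence theory in nonlinear programming", in: J. Abadie, ed., *Integer and nonlinear programming* (North-Holland, Amsterdam, 1970).

[23] Y. Ye, "Combining binary search and Newton's method to compute real roots for a class of real functions", *Journal of Complexity* 10 (1994) 271–280.
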